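\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfj}{\mathsf{j}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\begin{center}
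{\Large\bf Drift estimation for a partially observed Ornstein--Uhlenbeck process with mixed fractional L\'evy noise:\\[0.2em] when the Fisher information depends on the Hurst parameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a partially observed Ornstein--Uhlenbeck model driven by fractional or mixed fractional Brownian motions, the Fisher information about the drift is the same as in the Kalman--Bucy model. We show that this independence of the Hurst parameter $H$ is a consequence of symmetry and fails without it.

We keep the memory kernel and replace the underlying Brownian motions by L\'evy processes with a Brownian component and finite moments. For every $H\in(0,1)$ we prove local asymptotic normality and efficiency of the exact MLE of the drift and the gain. The Fisher information equals that of the model without memory minus a rank-one matrix, whose dependence on $H$ is given by an elementary formula. If the law of the state noise is determined by its moments, the drift information is independent of $H$ at all gains if and only if that law is symmetric. For the gain, memory can destroy an arbitrarily large proportion of the information.
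\end{abstract}

\section{Introduction}

Likelihood inference for linear systems with long-memory noise has repeatedly led to the same conclusion: the memory changes the estimator, but not its asymptotic variance. The basic partially observed example is
\begin{equation}\label{eq:model}
\begin{cases}
\dd X_t=-\vartheta X_t\,\dd t+\dd V_t,\\[0.2em]
\dd Y_t=\mu X_t\,\dd t+\dd W_t,
\end{cases}
\qquad X_0=Y_0=0,\quad t\in[0,T],
\end{equation}
where $\vartheta,\mu>0$, the noises $V,W$ are independent, and the data consist of $Y$ alone. For standard Brownian noises, the information about $\vartheta$ per unit time is (see \cite[Section 3.1]{Kut})
\begin{equation}\label{eq:KB}
\frac1{2\vartheta}-\frac{2\vartheta}{\alpha(\alpha+\vartheta)}+\frac{\vartheta^2}{2\alpha^3},\qquad \alpha=\sqrt{\vartheta^2+\mu^2}.
\end{equation}

Brouste and Kleptsyna \cite{BK} found the same value for two fractional Brownian motions (fBm) with a common Hurst parameter, and Cai \cite{Cai} found it again for two mixed fBm. Analogous results hold under full observation \cite{KLB,CK} and for autoregressions with stationary Gaussian noise \cite{BCK}. A natural explanation suggests itself. The causal filter that whitens the noise commutes with a time-invariant linear system, so it seems to reduce \eqref{eq:model} to a model without memory. This explanation makes no use of Gaussianity.

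The methods of \cite{BK,Cai}, however, rest on the Kalman filter and a Riccati equation, as does the recent analysis of coupled Brownian systems in \cite{GG}. Outside the Gaussian setting, local asymptotic normality (LAN) is known for the fully observed L\'evy-driven Ornstein--Uhlenbeck process \cite{Mai}. It has also been studied for regression with long-memory errors \cite{HTSC} and for fractional volatility models with non-Gaussian noise \cite{SV}. We know of no likelihood theory for \eqref{eq:model} with non-Gaussian fractional noises.

In this paper we develop such a theory and show that the explanation above is incomplete. Let
\[
L^1=\sigma B^1+N^1,\qquad L^2=B^2+N^2,\qquad\sigma>0,
\]
be independent two-sided centred L\'evy processes with finite moments of all orders. Here $B^1,B^2$ are standard Brownian motions and $N^1,N^2$ are the compensated jump parts. Put $v_i=\Var L^i_1$. The memory is specified by a finite sum
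\begin{equation}\label{eq:f}
f(z)=\sum_j a_jz^{1-2H_j},\quad a_j>0,\ H_j\in(0,1);\qquad H:=\max_jH_j,\quad d:=H-\tfrac12 .
\end{equation}
Let $\varphi$ vanish on $(-\infty,0]$ and have Laplace transform $h(p)/p$, where
\begin{equation}\label{eq:h}
h(p)=\exp\Big\{\frac1\pi\int_0^\infty\frac{\log f(px)}{1+x^2}\,\dd x\Big\}
\end{equation}
is the outer factor of $f$. The noises in \eqref{eq:model} are
\begin{equation}\label{eq:noise}
V_t=\int_\R\big(\varphi(t-s)-\varphi(-s)\big)\dd L^1_s,\qquad
W_t=\int_\R\big(\varphi(t-s)-\varphi(-s)\big)\dd L^2_s .
\end{equation}
Each has the covariance of a sum of independent fBm with indices $H_j$. If $f$ has one term, they are fractional L\'evy processes (cf.\ \cite{Marq}). Without jumps, \eqref{eq:noise} includes the noises of \cite{BK} and \cite{Cai}; for $B+B^{H'}$ our convention gives $H=\max(\frac12,H')$. The function $f$ and the laws of $L^1,L^2$ are known. We write $\theta=(\vartheta,\mu)$ and denote by $\PP^T_\theta$ the law of $Y$ on $L^2[0,T]$.

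We compare \eqref{eq:model} with the \emph{memoryless model}, to which we add an offset $m$:
\begin{equation}\label{eq:markov}
\dd U_t=-\vartheta U_t\,\dd t+\dd L^1_t,\qquad \dd Z_t=(\mu U_t+m)\,\dd t+\dd B^2_t .
\end{equation}
Let
\begin{equation}\label{eq:F}
\sF=\begin{pmatrix}\sI&\sfc\\ \sfc^\top&\sfj\end{pmatrix},\qquad \sI\in\R^{2\times2},\quad \sfc\in\R^2,\quad \sfj\in\R,
\end{equation}
be the Fisher information per unit time that $Z$ carries about $(\vartheta,\mu,m)$ at $m=0$. It is constructed in \eqref{eq:Fdef} and does not involve $f$. Put
\[
v=v_2+\mu^2v_1/\vartheta^2,\qquad J=v\,\sfj .
\]
We shall see that $J\ge1$. Finally, define
\begin{equation}\label{eq:Phi}
\Phi_H(J)=\Big(\frac{\sin\pi d}{\pi d}\cdot\frac{\arsinh y}{y}\Big)^2,\qquad y=\sqrt{J-1}\,|\sin\pi d|,
\end{equation}
with both ratios equal to $1$ at the origin. Thus $\Phi_{1/2}=1$, and $\Phi_H(J)$ is strictly decreasing in $|H-\frac12|$.

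\begin{theorem}\label{thm:main}
At every $\theta\in(0,\infty)^2$ the family $(\PP_\theta^T)$ is LAN: under $\PP^T_\theta$, for each $u\in\R^2$,
\[
\log\frac{\dd\PP^T_{\theta+u/\sqrt T}}{\dd\PP^T_\theta}=u^\top\Delta_T-\tfrac12u^\top\cI_Hu+o_P(1),\qquad \Delta_T\Rightarrow\mathcal N(0,\cI_H),
\]
with the positive definite information matrix
\begin{equation}\label{eq:main}
\boxed{\ \cI_H=\sI-\big(1-\Phi_H(J)\big)\frac{\sfc\,\sfc^\top}{\sfj}.\ }
\end{equation}
Let $\hat\theta_T$ be the maximum likelihood estimator (MLE) over a compact rectangle $\Theta\subset(0,\infty)^2$ with $\theta$ in its interior. Then $\hat\theta_T$ is efficient,
\[
\sqrt T(\hat\theta_T-\theta)=\cI_H^{-1}\Delta_T+o_P(1)\Rightarrow\mathcal N(0,\cI_H^{-1}),
\]
and all moments converge. If one coordinate of $\theta$ is known, the same holds for the MLE of the other, with the corresponding diagonal entry of $\cI_H$.
\end{theorem}

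The memory therefore matters exactly when $\sfc\ne0$. Let $\kappa_n$ be the $n$th cumulant of $L^1_1$.

\begin{theorem}\label{thm:sym}
\begin{enumerate}
\item[(i)] If $L^1$ is symmetric, then $\sfc=0$ and $\cI_H=\sI$ for every $f$.
\item[(ii)] Suppose that some odd cumulant is nonzero, and let $n\ge3$ be the smallest odd number with $\kappa_n\neq0$. Then $\kappa_{n-1}>0$ and, for fixed $\vartheta$,
\begin{equation}\label{eq:c1}
\sfc_1=\frac{n\,\kappa_{n-1}\kappa_n}{(n-1)\,(n-1)!\;2^{n-1}\vartheta^{\,n+2}}\;\mu^{2n-1}+O(\mu^{2n+1}),\qquad\mu\downarrow0 .
\end{equation}
Hence, for all small $\mu$, the drift information $(\cI_H)_{11}$ is strictly decreasing in $|H-\frac12|$.
\end{enumerate}
In particular, fix $\vartheta$ and suppose that the law of $L_1^1$ is determined by its moments. Then $(\cI_H)_{11}$ is independent of $H$ for every $\mu>0$ if and only if $L^1$ is symmetric.
\end{theorem}

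The loss need not be small.

\begin{theorem}\label{thm:large}
Let $\theta=(1,1)$, $\sigma=1$ and $N^2=0$. For every $H\ne\frac12$ and $M<\infty$ there is a compensated compound Poisson process $N^1$ with exponential jumps such that
\[
(\cI_H)_{22}\le1,\qquad (\cI_{1/2})_{22}\ge M .
\]
\end{theorem}

With no jumps and $\sigma=1$, the entry $\sI_{11}$ is \eqref{eq:KB}. So we recover the information found in \cite{BK,Cai}, now for any finite mixture of fBm. In general we have no closed form for $\sF$, but \eqref{eq:main} describes the effect of the memory completely. Only the largest Hurst index enters, however small its weight, and $H$ and $1-H$ give the same information.

The reason for \eqref{eq:main} is that whitening can only start at time $0$. The unobserved past leaves behind a random trend, of size $t^{-1/2}$ at time $t$. This is exactly the size of a local perturbation of $m$ in \eqref{eq:markov}. If the state is observed too, the scores of $\theta$ and $m$ are orthogonal; see \eqref{eq:D}. Their projections on the observations remain orthogonal for symmetric noise, but not in general.

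Section~\ref{sec:can} whitens the observations and describes the trend. Section~\ref{sec:smooth} studies the nonlinear smoother of the memoryless model, which takes the place of the Riccati equation. Section~\ref{sec:lan} proves LAN, Section~\ref{sec:WH} computes the information, and Section~\ref{sec:mle} treats the MLE. Theorems~\ref{thm:sym} and~\ref{thm:large} are proved in Sections~\ref{sec:sym} and~\ref{sec:ex}. Throughout, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, $e_\vartheta(t)=e^{-\vartheta t}1_{\{t>0\}}$, and constants do not depend on $T\ge1$.

\section{Canonical representation of the model}\label{sec:can}

\subsection{The kernel of the unobserved past}

Fix $\gamma\in(0,\frac12)$ with $|H_j-\frac12|\le\gamma$ for all $j$, and angles $\frac\pi2<\phi<\phi'<\pi$ with $2\gamma\phi'<\frac\pi2$. In the sector $|\arg z|\le\phi'$,
\[
\cos(2\gamma\phi')f(|z|)\le\operatorname{Re}f(z)\le|f(z)|\le f(|z|).
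\]
So \eqref{eq:h} defines an analytic function without zeros in this sector. We have $f(tx)/f(x)\le\max(t,1/t)^{2\gamma}$ for $t,x>0$, and $f(z)\sim\mathrm{const}\cdot z^{-2d}$ at the origin. Therefore, using dominated convergence for the limit,
\begin{equation}\label{eq:hratio}
\Big|\frac{h(q)}{h(p)}\Big|\le C\max\Big(\Big|\frac pq\Big|,\Big|\frac qp\Big|\Big)^{\gamma},\qquad
\lim_{T\to\infty}\frac{h(q/T)}{h(p/T)}=p^dq^{-d}.
\end{equation}

Let $\Gamma$ be the boundary of the sector $|\arg p|\le\phi$, oriented upwards. Laplace inversion along $\Gamma$, with a detour of radius $1/t$ around the origin, shows that $h(p)/p$ and $1/(ph(p))$ are the transforms of real functions $\varphi$ and $g$ with
\begin{equation}\label{eq:g}
|\varphi(t)|+|g(t)|\le C(t^\gamma+t^{-\gamma}),\qquad (g*\varphi)(t)=t .
\end{equation}
In the right half-plane, $\log|h|$ is the Poisson integral of $\frac12\log f(|\lambda|)$. Hence $|h(\ii\lambda)|^2=f(|\lambda|)$. The function $(1-e^{-pt})h(p)/p$ belongs to the Hardy space $H^2$. So the integrals \eqref{eq:noise} exist, and Plancherel's theorem gives the covariance stated in the introduction.

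Set
\[
\bar\chi(t,s)=\min\big(t^{\gamma-1}s^{-\gamma},\,t^{-\gamma}s^{\gamma-1}\big),\qquad
\chi_d(t,s)=\frac{\sin\pi d}{\pi}\,\frac{(s/t)^d}{t+s},\qquad t,s>0 .
\]
Kernels of the second type are familiar from the prediction of fBm \cite{GN}.

\begin{lemma}\label{lem:kernel}
There is a smooth real function $\chi$ on $(0,\infty)^2$ such that
\begin{equation}\label{eq:past}
\varphi(t+s)-\varphi(s)=\int_0^t\varphi(t-x)\chi(x,s)\,\dd x .
\end{equation}
Put $\chi^\vartheta(\cdot,s)=e_\vartheta*\chi(\cdot,s)$. For each $N\ge0$, locally uniformly in $\vartheta>0$,
\begin{equation}\label{eq:chibound}
|\partial_t^N\chi(t,s)|+|\partial_t^N\chi^\vartheta(t,s)|\le C_Nt^{-N}\bar\chi(t,s).
\end{equation}
If $T\to\infty$ and $\vartheta_T\to\vartheta$, then pointwise
\begin{equation}\label{eq:chilim}
T\chi(Tt,Ts)\to\chi_d(t,s),\qquad T\chi^{\vartheta_T}(Tt,Ts)\to\chi_d(t,s)/\vartheta .
\end{equation}
\end{lemma}

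\begin{proof}
Let $\hat\chi(p,q)=(h(q)/h(p)-1)/(p-q)$. For $|\arg p|,|\arg q|\le\phi$,
\[
|\hat\chi(p,q)|\le C\,\frac{\max(|p/q|,|q/p|)^\gamma}{|p|+|q|}\le C|p|^{-a}|q|^{a-1},\qquad a\in\{\gamma,1-\gamma\}.
\]
This follows from \eqref{eq:hratio}, together with Cauchy's estimate in the larger sector when $|p-q|/|p|$ is small. Define
\[
\chi(t,s)=\frac1{(2\pi\ii)^2}\int_\Gamma\int_\Gamma e^{pt+qs}\hat\chi(p,q)\,\dd p\,\dd q .
\]
By Cauchy's formula its double Laplace transform is $\hat\chi$. Both sides of \eqref{eq:past} have transform $(h(q)-h(p))/(p(p-q))$, so they are equal.

The kernel $\chi^\vartheta$ is given by the same integral with the extra factor $(p+\vartheta)^{-1}$, which is bounded in the sector. Differentiation under the integral gives \eqref{eq:chibound}. After rescaling $p$ and $q$, dominated convergence and \eqref{eq:hratio} give \eqref{eq:chilim}, with a limit kernel whose transform is $((p/q)^d-1)/(p-q)$ for $p,q>0$. This kernel is $\chi_d$, since the substitution $s=xt$ shows that the transform of $\chi_d$ is
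\[
\frac{\sin\pi d}{\pi}\int_0^\infty\frac{x^d\,\dd x}{(1+x)(p+qx)}=\frac{(p/q)^d-1}{p-q}.\qedhere
\]
\end{proof}

\subsection{The observations in whitened form}

Define
\[
\xi^i_t=\int_{-\infty}^0\chi(t,-s)\,\dd L^i_s,\qquad \eta^\theta=\mu\,e_\vartheta*\xi^1+\xi^2 .
\]
For $2\le r<1/\gamma$ the $L^r(\dd s)$ norm of $\bar\chi(t,\cdot)$ is $Ct^{1/r-1}$. Rosenthal's inequality for L\'evy integrals therefore gives $\|\xi^i_t\|_r\le C(t^{-1/2}+t^{1/r-1})$. From this and \eqref{eq:chibound}, locally uniformly in $\theta$,
\begin{equation}\label{eq:eta}
\|\partial_\theta\eta_t^\theta\|_r\le C(1+t)^{-1/2},\qquad \|\partial_t^N\eta^\theta_t\|_2\le C_Nt^{-N-1/2},
\end{equation}
where time derivatives are taken in mean square. The same bounds hold if the integrals defining $\xi^i$ are restricted to a subinterval.

\begin{proposition}\label{prop:white}
Observing $Y$ on $[0,T]$ is statistically equivalent to observing
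\begin{equation}\label{eq:Z}
Z_t=\int_0^t(\mu U_s+\eta^\theta_s)\,\dd s+B^2_t,\qquad t\le T,
\end{equation}
where $U$ solves the first equation of \eqref{eq:markov} with $U_0=0$. The process $\eta^\theta$ is independent of $(U_t,B^2_t)_{t\ge0}$. The measures $\PP_\theta^T$ are mutually absolutely continuous.
\end{proposition}

\begin{proof}
Let $\tilde V_t=L^1_t+\int_0^t\xi^1_s\dd s$, and define $\tilde W$ in the same way. By \eqref{eq:past} and the stochastic Fubini theorem, $V_t=\int_0^t\varphi(t-x)\dd\tilde V_x$. By \eqref{eq:g}, $g*V=1*\tilde V$, and likewise for $W$. Since $Y=W+\mu\,e_\vartheta*V$,
\[
g*Y=1*(\tilde W+\mu\,e_\vartheta*\tilde V)=1*(Z+N^2).
\]
Convolution with $g$ is continuous and injective on $L^2[0,T]$, so $Y$ and $Z+N^2$ determine each other. The process $N^2$ on $[0,T]$ is recovered from the jumps of $Z+N^2$. It is independent of $Z$ and its law is free of $\theta$, so it can be discarded.

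Given $L^1$ and the past of $L^2$, the process $Z$ is a shifted Brownian motion. By \eqref{eq:eta}, the drifts for two values of $\theta$ differ by an element of $L^2[0,T]$. The conditional laws are thus equivalent, and so are their mixtures.
\end{proof}

\section{Nonlinear smoothing and the conditional covariance}\label{sec:smooth}

In this section $(U,Z)$ is the memoryless model \eqref{eq:markov} with $m=0$. The initial value $U_0$ is either $0$ or has the stationary law $\pi_\vartheta$. The drift $\vartheta$ is fixed, and constants are uniform in $\mu\in[0,\mu_0]$ for any given $\mu_0$. Put
\[
\cZ=\sigma(Z_t:t\le T),\qquad \cG_{a,b}=\cZ\vee\sigma\big(U_t:t\in[a,b]\cap[0,T]\big).
\]

We shall twice use the following fact. If $U$ starts at $0$ and has drift parameter $\vartheta'$, then
\begin{equation}\label{eq:TV}
\mathrm{Law}(U_t)\to\pi_\vartheta\quad\text{in total variation as }t\to\infty,\ \vartheta'\to\vartheta .
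\end{equation}
Indeed, $U_t$ is the sum of a centred Gaussian variable, whose variance tends to $\sigma^2/(2\vartheta)$, and an independent variable that converges in law. So the densities converge pointwise, and Scheff\'e's lemma applies.

\subsection{Decay of conditional correlations}

The next lemma is a quantitative form of conditional ergodicity \cite{vH}. The idea of coupling two copies of the conditioned signal comes from work on filter stability \cite{KV,DFMP}.

\begin{lemma}\label{lem:mix}
Let $p,r\ge1$ and $0\le a\le a+\ell\le T$. If $F$ is $\cG_{0,a}$-measurable and $G$ is $\cG_{a+\ell,T}$-measurable, then
\[
\|\Cov(F,G\mid\cZ)\|_p\le C_{p,r}(1+\ell)^{-r}\|F\|_{3p}\|G\|_{3p}.
\]
\end{lemma}

\begin{proof}
We may assume $n=\lfloor\ell\rfloor\ge1$. Call $[a+k-1,a+k]$ the $k$th block, write $\int_k$ for integration over it, and put
\[
x_k=U_{a+k},\qquad \Lambda_k=\exp\Big(\mu\int_kU\,\dd Z-\frac{\mu^2}2\int_kU^2\,\dd t\Big).
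\]
By the Kallianpur--Striebel formula, the conditional law of $U$ is its prior law weighted by a functional that factorises over time intervals. So $U$ is Markov given $\cZ$, and $(x_0,\dots,x_n)$ has a conditional law of the form
\[
\nu(\dd x_0)\prod_{k=1}^nq_k(x_{k-1},x_k)\,\nu'(x_n)\,\dd x_1\cdots\dd x_n .
\]
Here $q_k$ is the transition density of $U$ over the block, weighted by $\Lambda_k$.

\medskip
First we bound the covariance by a swapping argument. Let $U'$ be a conditionally independent copy of $U$ given $\cZ$. Write $\bar F(x_0)=\E(F\mid\cZ,x_0)$ and $\bar G(x_n)=\E(G\mid\cZ,x_n)$. By the Markov property,
\[
2\Cov(F,G\mid\cZ)=\E(R\mid\cZ),\qquad R=\big(\bar F(x_0)-\bar F(x_0')\big)\big(\bar G(x_n)-\bar G(x_n')\big).
\]
Set
\[
\rho_k=\min\Big(1,\frac{q_k(x_{k-1},x_k')\,q_k(x_{k-1}',x_k)}{q_k(x_{k-1},x_k)\,q_k(x'_{k-1},x'_k)}\Big).
\]
Weight the conditional law of the two sequences by $\rho_k\prod_{j<k}(1-\rho_j)$. The resulting measure is invariant under the exchange of $(x_j)_{j\ge k}$ and $(x_j')_{j\ge k}$, while $R$ changes sign. Hence $R$ integrates to zero against it. The weights sum over $k$ to $1-\prod_k(1-\rho_k)$, so
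\begin{equation}\label{eq:swap}
2\Cov(F,G\mid\cZ)=\E\Big(R\prod_{k=1}^n(1-\rho_k)\Bigm|\cZ\Big).
\end{equation}

\medskip
Next we bound $q_k$ from below. Shift the block to $[0,1]$. The path started at $x$ is $xe^{-\vartheta t}+\zeta^g_t+\zeta_t$, where $\zeta^g$ and $\zeta$ are the responses to $\sigma B^1$ and $N^1$. Write $\zeta_t^g=b_1(t)\zeta^g_1+\zeta^0_t$ with $\zeta^0$ independent of $\zeta_1^g$, and let $\mathsf n$ be the Gaussian density of $\zeta_1^g$. A path ending at $y$ has the form
\[
z=xb_0+yb_1+z^0,\qquad b_0(t)=e^{-\vartheta t}-e^{-\vartheta}b_1(t),\qquad z^0=\zeta-b_1\zeta_1+\zeta^0 .
\]
With $\tilde\E$ denoting integration over $(\zeta,\zeta^0)$ for fixed $Z$,
\[
q_k(x,y)=\tilde\E\Big[\mathsf n(y-e^{-\vartheta}x-\zeta_1)\exp\Big(\mu\int_kz\,\dd Z-\frac{\mu^2}{2}\int_kz^2\,\dd t\Big)\Big].
\]
Since $\tilde\E z^0_t=0$, Jensen's inequality yields
\[
\log q_k(x,y)\ge-C(1+x^2+y^2+\beta_k),\qquad \beta_k=\Big(\int_kb_0\,\dd Z\Big)^2+\Big(\int_kb_1\,\dd Z\Big)^2 .
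\]
Put $D_k=1+x_{k-1}^2+x_k^2+\beta_k+\log^+q_k(x_{k-1},x_k)$, and define $D_k'$ from $(U',Z)$. Then
\begin{equation}\label{eq:rho}
\rho_k\ge\exp\{-C(D_k+D_k')\}.
\end{equation}

\medskip
We claim that there is $C_0$ such that, for every $N$,
\begin{equation}\label{eq:LD}
P\Big(\sum_{k=1}^nD_k>C_0n\Big)\le C_Nn^{-N}.
\end{equation}
Given $U$, the increments of $Z$ on different blocks are independent, with densities $\Lambda_k$ relative to Wiener measure. The variables $q_k(x_{k-1},x_k)/\Lambda_k$ are therefore conditionally independent, with means at most $\sup\mathsf n$. Hence $\E\prod_k(1+q_k/\Lambda_k)\le C^n$. It follows that $\sum_k\log^+(q_k/\Lambda_k)\le C'n$ outside an event of probability $e^{-n}$.

Now substitute $\dd Z=\mu U\dd t+\dd B^2$. The remaining terms of $D_k$, together with $\log^+\Lambda_k$, are bounded by a constant times
\[
1+\sup_{\text{block }k}U_t^2+\Big(\int_kb_0\,\dd B^2\Big)^2+\Big(\int_kb_1\,\dd B^2\Big)^2+\Big(\int_kU\,\dd B^2\Big)^2\Big/\int_kU^2\dd t .
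\]
Each of the last three terms forms an i.i.d.\ sequence of squared Gaussian variables. Let $\Xi_k$ be the supremum of $|\zeta^g+\zeta|$ on block $k$. The $\Xi_k$ are i.i.d.\ with all moments, and $|x_k|\le e^{-\vartheta}|x_{k-1}|+\Xi_k$. Thus $\sum_k\sup U_t^2\le C(x_0^2+\sum_k\Xi_k^2)$. The moments of $x_0$ are bounded uniformly in $a$, so Rosenthal's and Markov's inequalities give \eqref{eq:LD}.

Finally, $(U',Z)$ has the law of $(U,Z)$. So, with probability $1-O(n^{-N})$, at least $n/2$ indices satisfy $D_k+D'_k\le4C_0$. By \eqref{eq:rho}, $\|\prod_k(1-\rho_k)\|_{3p}$ decays faster than any power of $n$. H\"older's inequality in \eqref{eq:swap} completes the proof.
\end{proof}

As in the study of hidden Markov likelihoods in \cite{BRR}, we pass to conditional cumulants. Let $F_i$ be $\cG_{t_i,t_i+1}$-measurable, $i=1,\dots,n$, with given bounds on all moments. Then, for all $p$ and $r$,
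\begin{equation}\label{eq:cum}
\|\cum(F_1,\dots,F_n\mid\cZ)\|_p\le C\big(1+\max_{i,j}|t_i-t_j|\big)^{-r}.
\end{equation}
To see this, split the times into two groups at their largest gap and write the cumulant as a polynomial in conditional moments. By Lemma~\ref{lem:mix}, each moment factorises over the two groups up to an error of the required size. With exact factorisation the cumulant vanishes.

\subsection{The limit of the conditional covariance}

If both $U$ and $Z$ are observed, the score for $(\vartheta,\mu,m)$ is the martingale
\[
S_t=(S^1_t,S^2_t,S^3_t)^\top=\Big(-\frac1\sigma\int_0^tU\,\dd B^1,\ \int_0^tU\,\dd B^2,\ B^2_t\Big)^{\!\top}.
\]
Since $U$ is ergodic and centred, we have in $L^1$
\begin{equation}\label{eq:D}
\frac{\langle S\rangle_T}{T}\to\sD:=\operatorname{diag}\Big(\frac{v_1}{2\vartheta\sigma^2},\frac{v_1}{2\vartheta},1\Big).
\end{equation}
The increments of $S$ on $[a,b]$ are $\cG_{a,b}$-measurable, because the increments of $L^1$, and hence of $B^1$, can be read from $U$. For a step function $w:[0,1]\to\R^3$ put
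\[
S_T(w)=T^{-1/2}\int_0^Tw(t/T)^\top\dd S_t .
\]

\begin{proposition}\label{prop:LLN}
There is a matrix $\sM$, the same for both initial laws, such that for every step function $w$,
\[
\Var(S_T(w)\mid\cZ)\to\int_0^1w^\top\sM w\,\dd t\quad\text{in }L^1 .
\]
\end{proposition}

\begin{proof}
Let $s_k=S_k-S_{k-1}$. Up to an $L^2$ error $O(T^{-1/2})$, $S_T(w)$ equals $T^{-1/2}\sum_{k\le T}w(k/T)^\top s_k$. By Lemma~\ref{lem:mix}, it is enough to prove that, for each fixed lag $j$ and $0<a<b<1$,
\begin{equation}\label{eq:lag}
\frac1T\sum_{aT<k\le bT}\Cov(s_k,s_{k+j}\mid\cZ)\to(b-a)\sM_j
\end{equation}
with a constant matrix $\sM_j$. Then $\sM=\sum_{j\in\mathbb Z}\sM_j$. The averages are bounded in $L^2$, so convergence in probability suffices.

In the stationary case, extend the model to $t\in\R$ and let $\cZ_\infty$ be generated by all increments of $Z$. By stationarity and martingale convergence, replacing $\cZ$ by $\cZ_\infty$ changes the terms of \eqref{eq:lag} by $o(1)$ in $L^1$, uniformly in $k$. The new terms form a stationary ergodic sequence, which proves \eqref{eq:lag}.

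Now let $\tau=\sqrt T$. Let $G$ be a coordinate of $s_k$, $s_{k+j}$ or $s_ks_{k+j}^\top$, and put $R=\E(G\mid\cG_{\tau,\tau})-\E(G\mid\cZ)$. Under either initial law, Lemma~\ref{lem:mix} gives $\E R^2=\E\Cov(R,G\mid\cZ)\to0$, uniformly in $k>aT$. So we may replace $\cZ$ by $\cG_{\tau,\tau}$ in \eqref{eq:lag}. By the Markov property, the average then becomes a function of $U_\tau$ and $(Z_t-Z_\tau)_{\tau\le t\le T}$ that does not depend on the initial law. By \eqref{eq:TV}, its limit in probability is the same in both cases.
\end{proof}

The score of the observations is $\E(S_T\mid\cZ)$. By the law of total variance, the matrix \eqref{eq:F} exists:
\begin{equation}\label{eq:Fdef}
\sF:=\lim_{T\to\infty}T^{-1}\Cov\big(\E(S_T\mid\cZ)\big)=\sD-\sM .
\end{equation}
Moreover $\E[Z_T\,\E(S_T^3\mid\cZ)]=T$ and $\Var Z_T\sim(1+\mu^2v_1/\vartheta^2)T$. The Cauchy--Schwarz inequality gives $(1+\mu^2v_1/\vartheta^2)^{-1}\le\sfj\le1$. As $v_2\ge1$, it follows that $J\ge1$. We set
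\[
\sI_*=\sI-\sfc\sfc^\top/\sfj .
\]

\section{Likelihood ratios and the limit experiment}\label{sec:lan}

\subsection{The memoryless model with a slowly varying offset}

For $u\in\R^2$ and $m\in L^2[0,1]$, let $\QQ_T^{u,m}$ be the law of $Z$ in \eqref{eq:markov} with parameter $\theta+u/\sqrt T$ and offset $T^{-1/2}m(t/T)$. The initial law is $\delta_0$ or $\pi_\vartheta$ and does not vary with $u$. Conditioning on $U$ and using the Cameron--Martin formula, we get
\begin{equation}\label{eq:Lip}
\|\QQ_T^{u,m}-\QQ_T^{u,m'}\|_{\mathrm{TV}}\le\|m-m'\|_{L^2[0,1]} .
\end{equation}
The next result is an instance of the preservation of LAN under loss of information, a theme that goes back to \cite{LY}.

\begin{proposition}\label{prop:LAN0}
Let $m$ be a step function, $w=(u,m)$, and $\bar S_T(w)=\E(S_T(w)\mid\cZ)$. Under $\QQ_T^{0,0}$,
\[
\log\frac{\dd\QQ_T^{u,m}}{\dd\QQ_T^{0,0}}=\bar S_T(w)-\frac12\int_0^1w^\top\sF w\,\dd t+o_P(1),\qquad
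\bar S_T(w)\Rightarrow\mathcal N\Big(0,\int_0^1w^\top\sF w\,\dd t\Big).
\]
\end{proposition}

\begin{proof}
Write $\sD[w]=\int_0^1w^\top\sD w\,\dd t$, and similarly $\sM[w]$ and $\sF[w]$. Girsanov's theorem, applied given $N^1$ and $U_0$, shows that the likelihood ratio of $(U,Z)$ is
\[
\Lambda_T=\exp\big(S_T(w)-\tfrac12\sD[w]+o_P(1)\big).
\]
By the martingale central limit theorem, $S_T(w)\Rightarrow\mathcal N(0,\sD[w])$. Both $\Lambda_T$ and its limit have mean one, so $\Lambda_T$ is uniformly integrable as $T\to\infty$.

Split $S_T(w)$ into unit blocks. By \eqref{eq:cum}, its conditional cumulant of order $n\ge3$ is $O(T^{1-n/2})$ in $L^1$. Proposition~\ref{prop:LLN} and the method of moments show that the conditional law of $S_T(w)-\bar S_T(w)$ converges to $\mathcal N(0,\sM[w])$, weakly in probability. Hence
\[
\E e^{\ii xS_T(w)}=e^{-x^2\sM[w]/2}\,\E e^{\ii x\bar S_T(w)}+o(1),
\]
which gives the limit law of $\bar S_T(w)$.

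The likelihood ratio of $Z$ is $\E(\Lambda_T\mid\cZ)$. Apply the conditional limit theorem to the bounded Lipschitz function $x\mapsto\min(e^x,K)$, and let $K\to\infty$ using uniform integrability. This gives
\[
\E(\Lambda_T\mid\cZ)=\exp\big(\bar S_T(w)+\tfrac12\sM[w]-\tfrac12\sD[w]\big)+o_P(1).\qedhere
\]
\end{proof}

Since $\bar S_T$ is linear in $w$, the convergence holds jointly for finitely many $w$. Also $w^\top\sF w=u^\top\sI_*u+\sfj\,(m+\sfc^\top u/\sfj)^2$. So the limit is the experiment in which one observes, for $t\in[0,1]$,
\begin{equation}\label{eq:limit}
\sI_*^{1/2}u\,\dd t+\dd\mathbf W_t\qquad\text{and}\qquad \sqrt{\sfj}\,\big(m(t)+\sfc^\top u/\sfj\big)\dd t+\dd\mathbf W'_t ,
\end{equation}
with independent standard Brownian motions $\mathbf W$ in $\R^2$ and $\mathbf W'$ in $\R$.

\subsection{Two bounding experiments}

We return to \eqref{eq:Z} and write $\theta_T=\theta+u/\sqrt T$. The offset is now the random function $\sqrt T\eta^{\theta_T}_{Tt}$. For $d\neq0$ its limit is not square integrable at $t=0$. We therefore cut off either the early observations or the recent past.

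Let $\mathcal K$ be the operator on $L^2(0,\infty)$ with kernel $\chi_d$. It is bounded, as the Fourier multiplier computed in Section~\ref{sec:WH} shows. For $0\le\varepsilon<1$ and $\delta\ge0$ put
\[
K_{\varepsilon,\delta}=1_{[\varepsilon,1]}\,\mathcal K\,1_{[\delta,\infty)}\,\mathcal K^*\,1_{[\varepsilon,1]},\qquad K=K_{0,0},
\]
regarded as operators on $L^2[0,1]$. Let $\eta^{\theta,\delta}$ be defined like $\eta^\theta$, but using only the increments of $L^1,L^2$ before time $-\delta T$.

\begin{lemma}\label{lem:trend}
If $\varepsilon+\delta>0$, the process $t\mapsto\sqrt T\eta^{\theta_T,\delta}_{Tt}$ converges in law in $L^2[\varepsilon,1]$ to a centred Gaussian element with covariance $vK_{\varepsilon,\delta}$.
\end{lemma}

\begin{proof}
With $L_s^{i,T}=-T^{-1/2}L^i_{-Ts}$, the process equals
\[
\int_\delta^\infty\mu_TT\chi^{\vartheta_T}(Tt,Ts)\,\dd L_s^{1,T}+\int_\delta^\infty T\chi(Tt,Ts)\,\dd L^{2,T}_s .
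\]
The function $\bar\chi$ is homogeneous of degree $-1$, and it is square integrable on $[\varepsilon,1]\times[\delta,\infty)$. By Lemma~\ref{lem:kernel}, the two kernels converge in $L^2$ of this set to $(\mu/\vartheta)\chi_d$ and $\chi_d$. By the isometry of stochastic integrals, we may replace them by fixed finite combinations of indicators of bounded rectangles, at an arbitrarily small mean square cost. For such kernels the claim is the central limit theorem for $L^1$ and $L^2$.
\end{proof}

\begin{proposition}\label{prop:LAN}
The family $(\PP^T_\theta)$ is LAN with information matrix
\begin{equation}\label{eq:IK}
\sI_*+\big\langle1,(\mathrm{Id}+JK)^{-1}1\big\rangle_{L^2[0,1]}\,\frac{\sfc\sfc^\top}{\sfj}.
\end{equation}
\end{proposition}

\begin{proof}
We use the Hellinger transforms $\int\prod_i(\dd P_{u_i})^{\alpha_i}$ of finite subfamilies, where $\alpha_i>0$ and $\sum\alpha_i=1$. Three standard facts are needed \cite{Str}. The transforms are uniformly continuous in total variation. They do not decrease when the data are replaced by a statistic. Their convergence is equivalent to convergence of the finite-dimensional laws of the likelihood ratios.

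\medskip
First, fix $\varepsilon+\delta>0$. Let $\mathcal E_T^{\varepsilon,\delta}$ be the experiment, indexed by $u$, in which one observes the increments on $[\varepsilon T,T]$ of \eqref{eq:Z}, with parameter $\theta_T$ and trend $\eta^{\theta_T,\delta}$. If $\varepsilon>0$, then \eqref{eq:TV} lets us replace the law of $U_{\varepsilon T}$ by $\pi_\vartheta$. Each law in $\mathcal E_T^{\varepsilon,\delta}$ is then a mixture of memoryless laws over the offset $m$.

By Lemma~\ref{lem:trend}, Skorokhod's representation and \eqref{eq:Lip}, we may replace the mixing distribution by $\mathcal N(0,vK_{\varepsilon,\delta})$, at a cost $o(1)$ in total variation. We can in turn approximate this distribution by one supported on finitely many step functions. The cost is arbitrarily small, uniformly in $T$ and also in the experiment \eqref{eq:limit}. For finite mixtures, apply Proposition~\ref{prop:LAN0} on an interval of length $(1-\varepsilon)T$. It gives joint convergence and uniform integrability of the likelihood ratios, and hence convergence of the transforms.

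So $\mathcal E_T^{\varepsilon,\delta}$ converges to \eqref{eq:limit} on $[\varepsilon,1]$, with an independent $m\sim\mathcal N(0,vK_{\varepsilon,\delta})$. The second observation in \eqref{eq:limit} now has mean $\sfc^\top u/\sqrt{\sfj}$ and noise covariance $\mathrm{Id}+JK_{\varepsilon,\delta}$. The limit is therefore a Gaussian shift with information
\begin{equation}\label{eq:Ied}
(1-\varepsilon)\sI_*+\big\langle1_{[\varepsilon,1]},(\mathrm{Id}+JK_{\varepsilon,\delta})^{-1}1_{[\varepsilon,1]}\big\rangle\frac{\sfc\sfc^\top}{\sfj}.
\end{equation}

\medskip
Next we compare these experiments with $\mathcal E_T=(\PP^T_{\theta_T})_u$. The experiment $\mathcal E_T^{\varepsilon,0}$ is obtained from $\mathcal E_T$ by discarding data. In the other direction, enlarge $\mathcal E_T$ by revealing $L^1$ and $L^2$ on $[-\delta T,0]$. Put $\bar\eta^\theta=\eta^\theta-\eta^{\theta,\delta}$. At the fixed centre $\theta$ this function is now known, and we subtract its integral from $Z$. The remaining trend is $\eta^{\theta_T,\delta}+(\bar\eta^{\theta_T}-\bar\eta^\theta)$. By \eqref{eq:eta},
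\[
\E\int_0^T(\bar\eta_t^{\theta_T}-\bar\eta_t^\theta)^2\dd t\le C|u|^2\,\frac{\log(1+T)}T\to0 .
\]
By the Cameron--Martin formula, deleting this difference costs $o(1)$ in total variation. After that, the revealed variables are independent of the rest of the data and their law is free of $u$. So the enlarged experiment has the same limit as $\mathcal E_T^{0,\delta}$.

\medskip
Every limit point of a transform of $\mathcal E_T$ thus lies between the transforms of the Gaussian shifts \eqref{eq:Ied} with indices $(0,\delta)$ and $(\varepsilon,0)$. As $\varepsilon,\delta\to0$, the non-negative operators $K_{\varepsilon,\delta}$ converge strongly to $K$, and so do their resolvents. Both information matrices converge to \eqref{eq:IK}. Hence $\mathcal E_T$ converges to the Gaussian shift with that information.

To obtain the LAN expansion, define the $i$th coordinate of $\Delta_T$ as the log-likelihood ratio at the $i$th unit vector plus half the $i$th diagonal entry of \eqref{eq:IK}. By finite-dimensional convergence, the remainder tends to zero in law.
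\end{proof}

\section{Derivation of the Fisher information via Wiener--Hopf factorisation}\label{sec:WH}

\begin{lemma}\label{lem:WH}
For $J\ge1$ we have $\langle1,(\mathrm{Id}+JK)^{-1}1\rangle_{L^2[0,1]}=\Phi_H(J)$.
\end{lemma}

\begin{proof}
The map $m\mapsto e^{-x/2}m(e^{-x})$ is unitary from $L^2(0,\infty)$ onto $L^2(\R)$. It sends $L^2[0,1]$ onto $L^2(0,\infty)$ and the constant $1$ to the unit vector $e_{1/2}$. It turns $\mathcal K$ into convolution with an integrable function. Up to the sign of $\omega$, the Fourier multiplier is
\[
\frac{\sin\pi d}\pi\int_0^\infty\frac{s^{d-1/2+\ii\omega}}{1+s}\,\dd s=\frac{\sin\pi d}{\cos\pi(d+\ii\omega)} .
\]
Define $\beta\ge0$ by $\sinh\pi\beta=\sqrt{J-1}\,|\sin\pi d|$. Since $|\cos\pi(d+\ii\omega)|^2=\cosh^2\pi\omega-\sin^2\pi d$, the operator $\mathrm{Id}+JK$ becomes the Wiener--Hopf operator with symbol
\[
\frac{\cosh^2\pi\omega+\sinh^2\pi\beta}{|\cos\pi(d+\ii\omega)|^2}
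=\frac{\cosh\pi(\omega+\beta)\cosh\pi(\omega-\beta)}{|\cos\pi(d+\ii\omega)|^2}=|\Psi(\ii\omega)|^2 .
\]
The last equality is Euler's reflection formula, with
\[
\Psi(z)=\frac{\Gamma(\frac12+d+z)\,\Gamma(\frac12-d+z)}{\Gamma(\frac12+\ii\beta+z)\,\Gamma(\frac12-\ii\beta+z)} .
\]
In $\operatorname{Re}z\ge0$ this function has no zeros or poles, and it tends to $1$ at infinity by Stirling's formula. Multiplication of Laplace transforms by $\Psi$ is therefore an invertible operator $\mathsf W$ on $L^2(0,\infty)$, and $\mathrm{Id}+JK=\mathsf W^*\mathsf W$.

The scalar product with $e_{1/2}$ evaluates a Laplace transform at $\frac12$. So $\mathsf W^*e_{1/2}=\Psi(\frac12)e_{1/2}$, and the required quantity is $\|(\mathsf W^*)^{-1}e_{1/2}\|^2=\Psi(\frac12)^{-2}$. Finally,
\[
\Psi(\tfrac12)=\frac{\Gamma(1+d)\Gamma(1-d)}{|\Gamma(1+\ii\beta)|^2}=\frac{\pi d}{\sin\pi d}\cdot\frac{\sinh\pi\beta}{\pi\beta}.\qedhere
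\]
\end{proof}

Thus \eqref{eq:IK} equals $\sI_*+\Phi_H(J)\,\sfc\sfc^\top/\sfj$, which is \eqref{eq:main}.

\section{Asymptotics of the maximum likelihood estimator}\label{sec:mle}

Put $\cL_T(u)=\dd\PP^T_{\theta+u/\sqrt T}/\dd\PP^T_\theta$ for $\theta+u/\sqrt T\in\Theta$. We use the theorem of Ibragimov and Khasminskii \cite[Theorems I.5.1 and I.10.1]{IK} at the fixed point $\theta$, in the following form. Suppose that LAN holds with a nonsingular matrix. Suppose also that, for some $r\geq2$ exceeding the dimension of the parameter and for every $N$,
\begin{equation}\label{eq:IKcond}
\E_\theta\big|\cL_T^{1/r}(u)-\cL_T^{1/r}(u')\big|^r\le C|u-u'|^r,\qquad \E_\theta\cL_T^{1/2}(u)\le C_N|u|^{-N}.
\end{equation}
Then the likelihood has a continuous version, which is used to define the MLE, and $\cL_T$ converges in law in $C_0$. Its maximiser converges jointly with it, and with all moments, to the maximiser of the limit. This yields the assertions of Theorem~\ref{thm:main} about the MLE. The conditions are inherited when one coordinate is fixed. So the following lemma completes the proof of Theorem~\ref{thm:main}.

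\begin{lemma}
The bounds \eqref{eq:IKcond} hold for any $r\in(2,1/\gamma)$, and $\sI_*$ is positive definite.
\end{lemma}

\begin{proof}
Let $P,P'$ be the laws of two shifted Brownian motions whose drifts are at $L^2$ distance $D$. The Cameron--Martin formula gives $\int|(\dd P)^{1/r}-(\dd P')^{1/r}|^r\le CD^r$. The function $(x,y)\mapsto|x^{1/r}-y^{1/r}|^r$ is convex, so this bound may be averaged. Condition \eqref{eq:Z} on $L^1$ and the past of $L^2$. By \eqref{eq:eta} and the boundedness of $\|\partial_\theta(\mu U_t)\|_r$, the drifts at $\theta',\theta''\in\Theta$ satisfy $\|D\|_r\le C\sqrt T|\theta'-\theta''|$. This proves the first bound.

\medskip
For the second we construct tests. The trend may have few finite moments, so we remove it by differencing. Fix $N\ge1$. We may assume that $T$ is large, because $|u|\le C\sqrt T$. Let $y_k$ be the backward difference of order $N+1$, with unit step, of $Z$ at the integer $k$. Let $R_T\in\R^2$ consist of the averages of $y_ky_{k+l}$ over $T/2\le k\le T-l$, for $l=N+1$ and $l=N+2$.

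Write $y_k=y_k^0+y_k^1$, where $y^0$ comes from the stationary memoryless model driven by the same $L^1,B^2$. Then $y_k^0=\int b(k-t)(\mu U_t\dd t+\dd B_t^2)$, where $U$ is stationary and $b$ is supported on $[0,N+1]$ with Laplace transform $\hat b(p)=(1-e^{-p})^{N+1}/p$. For $l\ge N+1$,
\[
\E_\theta y^0_ky^0_{k+l}=\frac{\mu^2v_1}{2\vartheta}\,\hat b(\vartheta)\hat b(-\vartheta)\,e^{-\vartheta l}\neq0 .
\]
Let $R(\theta)$ be the pair of these values at the two lags. Their ratio determines $\vartheta$ smoothly, and either value then determines $\mu$. Hence $|R(\theta')-R(\theta'')|\ge c|\theta'-\theta''|$ on $\Theta$.

Let $R^0_T$ be computed from $y^0$. Resampling the noise on a unit interval $j$ steps in the past changes $y^0_ky^0_{k+l}$ by $O(e^{-cj})$ in every $L^p$. Decomposing into martingale differences and using Burkholder's inequality, we get $\|R_T^0-R(\theta)\|_p\le C_pT^{-1/2}$, uniformly on $\Theta$.

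The term $y_k^1$ consists of an exponentially small transient and the differenced trend. By \eqref{eq:eta}, $\E(y_k^1)^2\le CT^{-2N-1}$ for $k\ge T/2$. So the average of $(y_k^1)^2$ exceeds $1/T$ with probability $O(T^{-2N})$. Outside that event, $|R_T-R_T^0|$ is at most $CT^{-1/2}$ times one plus the root mean square of the $y^0_k$. Therefore
\[
\sup_{\theta'\in\Theta}\PP^T_{\theta'}\big(\sqrt T|R_T-R(\theta')|\ge x\big)\le C(x^{-4N}+T^{-2N}).
\]
Test $\theta$ against $\theta+u/\sqrt T$ by rejecting when $\sqrt T|R_T-R(\theta)|\ge c|u|/2$. Both error probabilities are $O(|u|^{-4N})$. The affinity $\E_\theta\cL_T^{1/2}(u)$ is at most the sum of their square roots, which proves the second bound.

\medskip
Finally, suppose that $u^\top\sI_*u=0$ with $u\ne0$, and take the constant $m=-\sfc^\top u/\sfj$. By Proposition~\ref{prop:LAN0}, $\|\QQ_T^{xu,xm}-\QQ_T^{0,0}\|_{\mathrm{TV}}\to0$ for every $x$. But the test above also applies to the memoryless model, and it is unaffected by constant offsets. For large $x$ it separates these two laws, a contradiction.
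\end{proof}

\section{Dependence of the information on the Hurst parameter}\label{sec:sym}

We work in the memoryless model with $U_0=0$ and $m=0$. If $L^1$ is symmetric, changing the signs of $B^1,N^1,B^2$ preserves their joint law and the $\sigma$-field $\cZ$. It fixes $S^1$ and $S^2$ and changes the sign of $S^3$. By \eqref{eq:Fdef}, $\sfc=0$. This is Theorem~\ref{thm:sym}(i).

For part (ii), abbreviate $S=S^1_T$ and $A=\int_0^TU_t\dd t$. Both are functionals of $U$ that do not involve $\mu$. Since $S^3_T=Z_T-\mu A$, we have
\begin{equation}\label{eq:Ups}
\sfc_1=-\sM_{13}=\mu\lim_{T\to\infty}T^{-1}\Upsilon_T(\mu^2),\qquad \Upsilon_T(\mu^2):=\E\Cov(S,A\mid\cZ).
\end{equation}
We expand $\Upsilon_T$ in $s=\mu^2$, with a remainder of order $T$. Differentiating posterior moments in the signal-to-noise ratio is a standard device in estimation theory \cite{GWSV} and in stochastic localisation \cite{Eldan}.

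\subsection{Derivatives in the signal-to-noise ratio}

Write $\cum_s$ for conditional cumulants given $\cZ$ when $\mu=\sqrt s$. A \emph{diagram} is a finite connected multigraph without loops, with the labels $S$ and $A$ each attached to one vertex. Its value at $s$ is defined as follows. Give each edge a time $t\in[0,T]$. At each vertex take $\cum_s$ of its labels and of the variables $U_t$ of the incident edges. Multiply over the vertices, integrate over the times, and take the expectation. The function $\Upsilon_T$ is the value of the diagram with one vertex.

\begin{lemma}\label{lem:diag}
The derivative in $s$ of the value of a diagram is the signed sum of the values of the diagrams obtained by one of the following operations:
\begin{enumerate}
\item[$(+)$] join an unordered pair of distinct vertices by a new edge;
\item[$(-)$] split the arguments of one vertex into an unordered pair of nonempty groups, make each group a vertex, and join the two by a new edge.
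\end{enumerate}
The value of each fixed diagram is $O(T)$, uniformly in $s\in[0,1]$.
\end{lemma}

\begin{proof}
Let $U^{(i)}$ be the coordinates of $U$ in an orthonormal basis of $L^2[0,T]$. Consider the observations $sU^{(i)}+\beta_i(s)$, where the $\beta_i$ are independent Brownian motions in the variable $s$. Their values at $s$ are sufficient for their history up to $s$. Jointly with $U$, these values are distributed as the coordinates of $\mu\,\dd Z$ with $\mu=\sqrt s$.

Keep at first finitely many coordinates. The filtering equation reads $\dd\E_sF=\sum_i\cum_s(F,U^{(i)})\dd\bar\beta_i$, where $\E_s$ is conditional expectation and the $\bar\beta_i$ are the innovation Brownian motions. Apply It\^o's formula to $\log\E_s\exp(\sum_j\lambda_jF_j)$, as a formal power series in $\lambda$. For a list $F_I=(F_j)_{j\in I}$ of functionals of $U$ with all moments, we obtain
\[
\dd\cum_s(F_I)=\sum_i\cum_s(F_I,U^{(i)})\,\dd\bar\beta_i-\sum_{\{I',I''\}}\sum_i\cum_s(F_{I'},U^{(i)})\cum_s(F_{I''},U^{(i)})\,\dd s ,
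\]
where $\{I',I''\}$ runs over partitions of $I$ into two nonempty sets. In the product over the vertices, the drift terms give $(-)$ and the cross variations give $(+)$. The stochastic integrals have mean zero.

Now let the number of coordinates tend to infinity in the integrated identity, with $T$ fixed. By martingale convergence, the cumulant tensors converge in Hilbert--Schmidt norm in every $L^p$, and they are bounded there uniformly in $s$. A contraction along a graph without loops is bounded by the product of the Hilbert--Schmidt norms. So the identity passes to the limit. It shows that all values are continuous in $s$, and hence smooth.

For the last assertion, split $S$ and $A$ into unit blocks. Use H\"older's inequality and apply \eqref{eq:cum} at each vertex. As the graph is connected, the resulting bound decays faster than any power of the diameter of the set of all times involved. Summing and integrating gives $O(T)$.
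\end{proof}

\subsection{The first nonzero coefficient}

By Lemma~\ref{lem:diag}, $\Upsilon_T^{(j)}$ is a finite signed sum of values of diagrams with $j$ edges. Each of them has the following property:
\begin{equation}\label{eq:prop}
\text{after deleting any vertex, every remaining component carries a label.}
\end{equation}
Indeed, this is vacuous for the initial diagram and is preserved by $(+)$. Suppose that $(-)$ splits a vertex $x$ into $x'$ and $x''$. Deleting a vertex other than these leaves the same components as before, with $x$ expanded. If we delete $x'$, the vertex $x''$ retains an old argument of $x$. That argument is either a label or an edge leading to a labelled component. The case of $x''$ is symmetric.

At $s=0$ the cumulants are unconditional, and
\begin{equation}\label{eq:cum0}
\cum(U_{t_1},\dots,U_{t_q})=\kappa_q\int_0^T\prod_{i=1}^qe_\vartheta(t_i-x)\,\dd x,\qquad
\cum(S,U_{t_1},\dots,U_{t_q})=\partial_\vartheta\cum(U_{t_1},\dots,U_{t_q}).
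\end{equation}
The second identity follows from the score identity $\E(S\prod_iU_{t_i})=\partial_\vartheta\E\prod_iU_{t_i}$. Call $A$ and the $U_t$ \emph{linear} arguments. By \eqref{eq:cum0}, a vertex with $q$ linear arguments contributes a factor $\kappa_q$, whether or not it carries $S$.

A diagram with $j$ edges has $2j+1$ linear arguments in total. So some vertex $x$ has an odd number $q$ of them, and the value at $0$ vanishes unless $q\ge n$. There are no loops, so $q\le j+1$. Hence
\[
\Upsilon_T^{(j)}(0)=0,\qquad 0\le j<n-1 .
\]
If $j=n-1$, the vertex $x$ must carry $A$ and meet every edge. By \eqref{eq:prop}, there is then exactly one other vertex, and it carries $S$. This diagram arises in exactly one way, by one splitting followed by $n-2$ additions of an edge. Therefore
\[
\Upsilon_T^{(n-1)}(0)=-\int_{[0,T]^{n-1}}\cum(S,U_{t_1},\dots,U_{t_{n-1}})\cum(A,U_{t_1},\dots,U_{t_{n-1}})\,\dd t .
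\]
By \eqref{eq:cum0}, this is $-\kappa_{n-1}\kappa_n$ times the derivative at $\vartheta'=\vartheta$ of
\[
\int_0^T\!\!\int_0^T\frac{1-e^{-\vartheta(T-y)}}{\vartheta}\Big(\int_0^Te_{\vartheta'}(t-x)e_\vartheta(t-y)\,\dd t\Big)^{n-1}\dd x\,\dd y .
\]
The integrand and its derivative decay exponentially in $|x-y|$. After division by $T$, the expression converges, together with its derivative, to
\[
\frac1\vartheta\int_\R\Big(\int_\R e_{\vartheta'}(t-x)e_\vartheta(t)\,\dd t\Big)^{n-1}\dd x=\frac1{(n-1)\,\vartheta^2\vartheta'(\vartheta+\vartheta')^{n-2}} .
\]
Differentiating,
\[
\lim_{T\to\infty}\frac{\Upsilon_T^{(n-1)}(0)}T=\frac{n\,\kappa_{n-1}\kappa_n}{(n-1)\,2^{n-1}\vartheta^{\,n+2}} .
\]
Lemma~\ref{lem:diag} gives $|\Upsilon_T^{(n)}|\le CT$ on $[0,1]$. Taylor's formula and \eqref{eq:Ups} now prove \eqref{eq:c1}.

Since $\kappa_n\ne0$, the L\'evy measure of $L^1$ is nonzero, so the even cumulant $\kappa_{n-1}$ is positive. Thus $\sfc_1\neq0$ for small $\mu$, and strict monotonicity in $|H-\frac12|$ follows from \eqref{eq:main}. Finally, a law that is determined by its moments and whose odd cumulants all vanish is symmetric. This proves Theorem~\ref{thm:sym}.\qed

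\section{An example with rare large jumps}\label{sec:ex}

We prove Theorem~\ref{thm:large}. Let $N^1$ jump at rate $\lambda\le\frac12$, with exponential jumps of mean $a/\lambda$, so that its compensator is $at$. Then
\[
U_t=U^g_t+U^p_t-a(1-e^{-t}),
\]
where $U^g$ is the response to $B^1$ and $U^p$ is the response to the uncompensated jumps. Away from the jumps, the mean observed level is close to $-\mu a$. This level is very informative about $\mu$, but it is confounded with an offset. To make this precise, put
\[
\mathsf q(x,m)=\sI_{22}x^2+2\sfc_2xm+\sfj m^2 .
\]

\medskip
First we show that
\begin{equation}\label{eq:q}
\mathsf q(1,a)\le\lambda+\tfrac12 .
\end{equation}
Take $u=(0,1)$, $m\equiv a$ and $\mu_T=1+T^{-1/2}$. Under $\QQ_T^{u,m}$ the drift of $Z$ is
\[
\mu_T(U^g_t+ae^{-t})+\mu_TU_t^p-a .
\]
Enlarge the data by revealing $U^g$ and the jumps multiplied by the gain. This bounds the Kullback--Leibler divergence $\mathrm{KL}(\QQ_T^{0,0}\|\QQ_T^{u,m})$ by
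\[
\lambda T\Big(\log\mu_T+\frac1{\mu_T}-1\Big)+\frac1{2T}\,\E\int_0^T(U_t^g+ae^{-t})^2\dd t\longrightarrow\frac\lambda2+\frac14 .
\]
On the other hand, the divergence equals $\E(\Lambda-1-\log\Lambda)$, where $\Lambda$ is the likelihood ratio. By Proposition~\ref{prop:LAN0} and Fatou's lemma, its lower limit is at least $\mathsf q(1,a)/2$. This proves \eqref{eq:q}.

\medskip
Next we show that, for fixed $a$ and all small $\lambda$,
\begin{equation}\label{eq:j}
\sfj\ge\tfrac1{10}.
\end{equation}
For integer $T$ let $R=\sum_{k=1}^T\sin(Z_k-Z_{k-1}+a)$. Gaussian integration by parts shows that $T^{-1}\E(RB^2_T)$ converges to the stationary expectation of $\cos(Z_1-Z_0+a)$. The argument of this cosine is a centred Gaussian variable of variance at most $\frac32$, plus $\int_0^1U_t^p\dd t$. If $\zeta$ denotes a jump size, then
\[
\E\min\Big(1,\int_0^1U_t^p\,\dd t\Big)\le\lambda\,\E(2+\log^+\zeta)\to0\qquad(\lambda\to0).
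\]
So the stationary expectation is at least $e^{-3/4}-o(1)$.

The Malliavin derivatives of $R$ with respect to $B^1$ and $B^2$ are bounded by $1$ at each time. Adding a jump of size $x$ changes $R$ by at most $C(1+\log^+x)$. The Gaussian and Poisson Poincar\'e inequalities (see \cite[Theorem 18.7]{LP} for the latter) give
\[
T^{-1}\Var R\le2+C\lambda\,\E(1+\log^+\zeta)^2=2+o(1).
\]
Since $R$ is $\cZ$-measurable, the Cauchy--Schwarz inequality and \eqref{eq:Fdef} yield $\sfj\ge\frac12e^{-3/2}-o(1)$. This proves \eqref{eq:j}.

\medskip
The square root of $\mathsf q$ is a seminorm, so \eqref{eq:q} implies $|\sqrt{\sI_{22}}-a\sqrt{\sfj}|\le1$. With \eqref{eq:j} and $\sfj\le1$, we obtain
\[
a/\sqrt{10}-1\le\sqrt{\sI_{22}}\le a+1 .
\]
Fix $a$ so large that the left side is at least $\sqrt M$. Then $(\cI_{1/2})_{22}=\sI_{22}\ge M$ for all small $\lambda$. Since $(\sI_*)_{22}=\min_m\mathsf q(1,m)$ and $\sfc_2^2/\sfj\le\sI_{22}$,
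\[
(\cI_H)_{22}\le\lambda+\tfrac12+\Phi_H(J)(a+1)^2 .
\]
As $\lambda\to0$, $J=(2+2a^2/\lambda)\,\sfj\to\infty$. For $H\neq\frac12$ this forces $\Phi_H(J)\to0$. Hence $(\cI_H)_{22}\le1$ for all small $\lambda$.\qed

\begin{thebibliography}{99}

\bibitem{BRR} P.~J. Bickel, Y.~Ritov and T.~Ryd\'en.
\newblock Hidden Markov model likelihoods and their derivatives behave like i.i.d.\ ones.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:825--846, 2002.

\bibitem{BCK} A.~Brouste, C.~Cai and M.~Kleptsyna.
\newblock Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise.
\newblock {\em Math. Methods Statist.}, 23:103--115, 2014.

\bibitem{BK} A.~Brouste and M.~Kleptsyna.
\newblock Asymptotic properties of MLE for partially observed fractional diffusion system.
\newblock {\em Stat. Inference Stoch. Process.}, 13:1--13, 2010.

\bibitem{Cai} C.~Cai.
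\newblock Drift estimation for a partially observed mixed fractional Ornstein--Uhlenbeck process.
\newblock arXiv:2512.15362, 2025.

\bibitem{CK} P.~Chigansky and M.~Kleptsyna.
\newblock Statistical analysis of the mixed fractional Ornstein--Uhlenbeck process.
\newblock {\em Theory Probab. Appl.}, 63(3), 2019.

\bibitem{DFMP} R.~Douc, G.~Fort, E.~Moulines and P.~Priouret.
\newblock Forgetting the initial distribution for hidden Markov models.
\newblock {\em Stochastic Process. Appl.}, 119:1235--1256, 2009.

\bibitem{Eldan} R.~Eldan.
\newblock Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\newblock {\em Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem{GG} S.~Gaudlitz and H.~M. G\"okalp.
\newblock Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process.
\newblock arXiv:2606.30443, 2026.

\bibitem{GN} G.~Gripenberg and I.~Norros.
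\newblock On the prediction of fractional Brownian motion.
\newblock {\em J. Appl. Probab.}, 33:400--410, 1996.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u.
\newblock Estimation in Gaussian noise: properties of the minimum mean-square error.
\newblock {\em IEEE Trans. Inform. Theory}, 57:2371--2385, 2011.

\bibitem{HTSC} M.~Hallin, M.~Taniguchi, A.~Serroukh and K.~Choy.
\newblock Local asymptotic normality for regression models with long-memory disturbance.
\newblock {\em Ann. Statist.}, 27:2054--2080, 1999.

\bibitem{vH} R.~van Handel.
\newblock The stability of conditional Markov processes and Markov chains in random environments.
\newblock {\em Ann. Probab.}, 37:1876--1925, 2009.

\bibitem{IK} I.~A. Ibragimov and R.~Z. Has'minskii.
\newblock {\em Statistical Estimation: Asymptotic Theory}.
\newblock Springer, 1981.

\bibitem{KLB} M.~Kleptsyna and A.~Le~Breton.
\newblock Statistical analysis of the fractional Ornstein--Uhlenbeck type process.
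\newblock {\em Stat. Inference Stoch. Process.}, 5:229--248, 2002.

\bibitem{KV} M.~Kleptsyna and A.~Veretennikov.
\newblock On discrete time ergodic filters with wrong initial data.
\newblock {\em Probab. Theory Related Fields}, 141:411--444, 2008.

\bibitem{Kut} Yu.~A. Kutoyants.
\newblock {\em Statistical Inference for Ergodic Diffusion Processes}.
\newblock Springer, 2004.

\bibitem{LP} G.~Last and M.~Penrose.
\newblock {\em Lectures on the Poisson Process}.
\newblock Cambridge University Press, 2017.

\bibitem{LY} L.~Le~Cam and G.~L. Yang.
\newblock On the preservation of local asymptotic normality under information loss.
\newblock {\em Ann. Statist.}, 16:483--520, 1988.

\bibitem{Mai} H.~Mai.
\newblock Efficient maximum likelihood estimation for L\'evy-driven Ornstein--Uhlenbeck processes.
\newblock {\em Bernoulli}, 20:919--957, 2014.

\bibitem{Marq} T.~Marquardt.
\newblock Fractional L\'evy processes with an application to long memory moving average processes.
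\newblock {\em Bernoulli}, 12:1099--1126, 2006.

\bibitem{Str} H.~Strasser.
\newblock {\em Mathematical Theory of Statistics}.
\newblock De Gruyter, 1985.

\bibitem{SV}
Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise.
\newblock Preprint, arXiv:2612.36936, 2026.

\end{thebibliography}
\end{document}
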